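\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Hybrid Heavy-Ball Systems on Quadratics:\\ A Little Damping Can Be Worse Than None}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum resets are meant to protect the heavy-ball method against damping that has been set too low. We determine how far this protection extends for the Hybrid Heavy-Ball Method of Le and Teel, started from rest with a small dwell time. The worst case is taken over quadratics of every dimension with spectrum in $[\mu,L]$, where $L\ge100\mu$. We show that the damping $K$ has a threshold $K^*$ between $\mu/(20\sqrt L)$ and $5\mu/\sqrt L$. Below $K^*$, resets strictly improve the worst-case exponential rate, and for $K\le\mu/(20\sqrt L)$ the rate has the accelerated order $\sqrt\mu$. Above $K^*$, the worst-case rate is exactly that of the system without resets. Adding damping can therefore lower the rate by a factor of order $\sqrt{L/\mu}$. For the Polyak discretization with stepsize $h\le1/(4L)$ and momentum $\beta\in[0.9,1]$, the accelerated regime and the regime without improvement are separated at $1-\beta\asymp\max\{(h\mu)^{2/3},\mu\sqrt{h/L}\}$. In particular, $h=1/(4L)$ and $\beta=1$ give an accelerated method on all such quadratics without knowledge of $\mu$.
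\end{abstract}

\section{Introduction}

Momentum methods \cite{polyak,nesterov} owe their efficiency to a damping coefficient that is matched to the strong convexity parameter $\mu$ of the objective. This parameter is rarely known, and too little damping produces slowly decaying oscillations. A popular remedy is to discard the momentum whenever it points uphill. O'Donoghue and Cand\`es \cite{oc} proposed this rule for Nesterov's method and supported it by an approximate modal analysis on quadratics. Le and Teel \cite{lt} combined it with constant damping $K$ in their Hybrid Heavy-Ball Method, HHB($K$). They formulated linear matrix inequality (LMI) conditions for exponential convergence, and they observed on random quadratics that resets improve the rate when $K$ is underestimated. We ask to what extent this observation can become a guarantee.

The available bounds do not decide the question. For $K=0$ and a quadratic on $\R^n$ with spectrum in $[\mu,L]$, the analysis of Teel, Poveda and Le \cite{tpl} gives a contraction by $(1+\mu/L)^{-1}$ per time $2\pi n/\sqrt\mu$; see \cite[Remark~3.8]{scf}. Scagliotti and Colli Franzone \cite{scf} remove the dependence on $n$ by changing the reset rule, but their bound is not accelerated. Accelerated rates for undamped flows have been obtained with Chebyshev reset times \cite{wang}, random reset times \cite{fw}, and averaging \cite{wsf}. In the strongly convex case, all three use clocks tuned to $\mu$. For Nesterov's differential equation, Bao et al.\ \cite{bcls} prove that gradient restart gives linear convergence on quadratics. The closest negative result that we know is due to Bao, Chen, Li and Sun \cite{nonocc}, who construct planar strongly convex objectives on which gradient restart never occurs. Their objectives are not quadratic, and their damping vanishes with time.

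We study solutions that start from rest, with a small dwell time, and take the worst case over quadratics of all dimensions. For $L\ge100\mu$, we find a threshold $K^*\asymp\mu/\sqrt L$, far below the critical damping $2\sqrt\mu$ when $L/\mu$ is large (Theorem~\ref{thm:ct}). For every $K$ between $K^*$ and $2\sqrt\mu$, we construct quadratics on which the resets are periodic, arbitrarily far apart, and gain only a factor of four per period. As a result, resets leave the worst-case rate unchanged for every $K>K^*$. The threshold cannot be lowered, because resets strictly improve the rate for every $K<K^*$. For $K\le\mu/(20\sqrt L)$, the rate has order $\sqrt\mu$. At $K=0$, this improves the exponent obtained from \cite{tpl} by a factor of order $nL/\mu$.

The reason is spectral. Without damping, the quantity monitored by the reset rule is a sum of sinusoids with no frequency below $2\sqrt\mu$, and such signals must change sign \cite{logan,en}. Damping adds a bias toward the side on which no reset occurs. A broad spectrum can make the oscillating part so small that the bias hides it.

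We then treat the Polyak discretization of \cite{lt}, with stepsize at most $1/(4L)$ and momentum $\beta\in[0.9,1]$ (Theorem~\ref{thm:dt}). Discretization contributes a bias of the opposite sign, which moves the transition. At stepsize $1/(4L)$, it occurs at $1-\beta\asymp(\mu/L)^{2/3}$, whereas the differential equation would predict $1-\beta\asymp\mu/L$.

\section{Problem Setting and Algorithmic Overview}

For $0<\mu<L$, let $\mathcal Q_{\mu,L}$ be the class of objectives
\[
\phi(q)=\tfrac12q^TQq,\qquad q\in\R^n,\quad n\ge1,
\]
where $Q$ is symmetric with spectrum in $[\mu,L]$. Placing the minimizer at the origin loses no generality. We take $Q$ diagonal with entries $\lambda_i$ and call the coordinates \emph{modes}. We write $g\coloneqq\nabla\phi(q)$ and $s\coloneqq\langle g,p\rangle$.

For $K\ge0$, the system HHB($K$) has state $(q,p,\tau)$ and dynamics
\begin{subequations}\label{eq:hhb}
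\begin{align}
\dot q&=p,&\dot p&=-Kp-g,&\dot\tau&=1&&\text{if }\tau\le\underline T\text{ or }s\le0,\label{eq:flow}\\
q^+&=q,&p^+&=0,&\tau^+&=0&&\text{if }\tau\ge\underline T\text{ and }s\ge0.
\end{align}
\end{subequations}
This is the system of \cite{lt}, with $K=0$ allowed. Throughout, the dwell time satisfies
\begin{equation}\label{eq:dwell}
0<\underline T\le\pi/(2\sqrt L).
\end{equation}
Solutions are understood as in \cite{gst} and need not be unique. Maximal solutions exist for all $t\ge0$. Since $q$ does not jump, we write $q(t)$. A solution starts \emph{from rest} if its initial state is $(q_0,0,0)$.

Define the worst-case rate
\begin{equation}\label{eq:alpha}
\alpha(K)\coloneqq\inf\ \liminf_{t\to\infty}\ -\frac1t\ln\phi(q(t)),
\end{equation}
where the infimum is over $\phi\in\mathcal Q_{\mu,L}$ and all maximal solutions from rest, and $\ln0=-\infty$. For the system without resets, HB($K$), the corresponding rate is
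\[
\alpha_0(K)=K-\sqrt{\max\{K^2-4\mu,0\}}.
\]

\begin{remark}
The question is trivial if arbitrary initial momentum is allowed. For $0<K<2\sqrt\mu$ and $Q=\mu I_2$, the spiral $q(t)=e^{-Kt/2}(\cos\omega t,\sin\omega t)$ with $\omega^2=\mu-K^2/4$ has $s<0$ forever. Rest is the usual initialization, and it is also the state after every reset.
\end{remark}

The continuous-time and discrete-time analyses share the following notation. Given a real function $\gamma$ of a frequency $\xi>0$, put $\vartheta\coloneqq\arctan\gamma$ and
\begin{subequations}\label{eq:yH}
\begin{align}
y(t,\xi)&\coloneqq\cos\frac{\xi t}2+\gamma\sin\frac{\xi t}2=\frac{\cos(\xi t/2-\vartheta)}{\cos\vartheta},\\
H(t,\xi)&\coloneqq2y(t,\xi)\sin\frac{\xi t}2=\sin\xi t+\gamma\,(1-\cos\xi t)=\gamma+\frac{\sin(\xi t-\vartheta)}{\cos\vartheta}.
\end{align}
\end{subequations}

\section{Continuous-Time Exponential Rates}

\subsection{The effect of a reset}

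Consider \eqref{eq:flow} from rest. A mode with $4\lambda_i>K^2$ satisfies
\begin{equation}\label{eq:mode}
q_i(t)=q_{0,i}\,e^{-Kt/2}y(t,\xi_i),\qquad p_i(t)=-q_{0,i}\frac{2\lambda_i}{\xi_i}e^{-Kt/2}\sin\frac{\xi_it}2,
\end{equation}
where $\xi_i=\sqrt{4\lambda_i-K^2}$ and $\gamma(\xi)=K/\xi$. A mode with $\omega^2\coloneqq K^2/4-\lambda_i\ge0$ satisfies
\begin{equation}\label{eq:over}
q_i(t)=q_{0,i}\,e^{-Kt/2}\Big(\cosh\omega t+\frac K2\frac{\sinh\omega t}{\omega}\Big),\qquad p_i(t)=-q_{0,i}\lambda_ie^{-Kt/2}\frac{\sinh\omega t}{\omega},
\end{equation}
with the limiting interpretation at $\omega=0$.

The first lemma combines a second-order condition at the reset, of the kind used in \cite{tpl} and \cite[Lemma~3.6]{scf}, with an invariant of the linear flow.

\begin{lemma}\label{lem:half}
Let $K\ge0$. Consider any flow interval of a solution from rest, with time shifted so that the interval begins at $0$. On this interval, $s\le0$ and
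\begin{equation}\label{eq:between}
|g(t)|^2\le\min\{1,(1+Kt/2)^2e^{-\alpha_0(K)t}\}\,|g(0)|^2 .
\end{equation}
If the interval ends with a jump at time $T$, then
\begin{equation}\label{eq:half}
|g(T)|^2\le\tfrac12e^{-KT}|g(0)|^2.
\end{equation}
Consequently, $\alpha(K)\ge\alpha_0(K)$.
\end{lemma}

\begin{proof}
The interval begins at rest. Since $\xi_i\le2\sqrt L$, equations \eqref{eq:mode} and \eqref{eq:over} give $q_ip_i\le0$ for $t\le\pi/(2\sqrt L)$. At later times, $s\le0$ follows from \eqref{eq:dwell} and the flow condition. The energy $\lambda_iq_i^2+p_i^2$ does not increase, which gives the first bound in \eqref{eq:between}. The second follows from \eqref{eq:mode} and \eqref{eq:over}.

Along the flow, $\dot s=p^TQp-|g|^2-Ks$. Hence
\[
W\coloneqq|g|^2+Ks+p^TQp\qquad\text{satisfies}\qquad\dot W=-KW .
\]
At a jump, $s(T)\ge0$. Because $s\le0$ up to that time, $s(T)=0$ and $\dot s(T)\ge0$. Thus $p^TQp\ge|g|^2$ just before the jump, and $2|g(T)|^2\le W(T)=e^{-KT}|g(0)|^2$. The last assertion follows by concatenating the intervals and using $K\ge\alpha_0(K)$.
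\end{proof}

It remains to understand how often resets occur. For $K<2\sqrt\mu$, every frequency lies in $[a_K,b_K]$, where
\[
a_K\coloneqq\sqrt{4\mu-K^2},\qquad b_K\coloneqq\sqrt{4L-K^2}.
\]
Until the first jump,
\begin{equation}\label{eq:signal}
s(t)=-e^{-Kt}S(t),\qquad S(t)\coloneqq\sum_ic_iH(t,\xi_i),\qquad c_i=\frac{\lambda_i^2q_{0,i}^2}{\xi_i}.
\end{equation}
Any finite collection of frequencies in $[a_K,b_K]$ and weights $c_i\ge0$ arises from some $\phi\in\mathcal Q_{\mu,L}$ and some $q_0$.

For $0<a<b$ and $K\ge0$, call the triple $(a,b,K)$ \emph{silent} if there is a probability measure $\nu$ on $[a,b]$ such that
\begin{equation}\label{eq:silent}
\int\big[\xi\sin\xi t+K(1-\cos\xi t)\big]\,d\nu(\xi)\ge0\qquad\forall t\ge0.
\end{equation}
The integrand is $\xi H(t,\xi)$ for $\gamma=K/\xi$. In terms of $r(t)\coloneqq\int\cos\xi t\,d\nu$, the condition reads $r'\le K(1-r)$. Silence is preserved when $K$ is increased, and when $a$, $b$, $K$ are multiplied by a common positive factor.

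\subsection{Forcing and suppressing resets}

To force a sign change, we integrate the signal against a nonnegative weight. This is the classical approach to signals with a spectral gap \cite{logan}. Here the weight must also overcome the bias, which we achieve by translating it.

\begin{lemma}\label{lem:w}
Let $w(u)\coloneqq u(1+9u)(1-u)^3$ and $\hat w(z)\coloneqq\int_0^1w(u)e^{izu}du$. Then $\hat w(0)=1/5$ and, for $z\ge12$,
\[
\re\hat w(z)\le-z^{-2},\qquad-18z^{-3}\le\im\hat w(z)\le0,\qquad|\hat w(z)|\le4z^{-2}.
\]
\end{lemma}

\begin{proof}
We have $w=u+6u^2-24u^3+26u^4-9u^5$, whose integral is $1/5$. Integration by parts gives
\[
\hat w(z)=-\frac1{z^2}-\frac{144}{z^4}+\frac{1080}{z^6}+i\Big(-\frac{12}{z^3}+\frac{624}{z^5}\Big)+\frac{e^{iz}}{z^4}\Big(60-\frac{1080}{z^2}+\frac{456i}z\Big).
\]
For $z\ge12$, the last term has modulus at most $72z^{-4}$. Therefore $z^2\re\hat w\in[-5/2,-1]$ and $z^3\im\hat w\in[-18,0]$. These also give the bound on $|\hat w|$.
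\end{proof}

\begin{lemma}\label{lem:force}
If $0\le K<a^2/(36b)$, then every probability measure on $[a,b]$ violates \eqref{eq:silent} at some $t\le12/a+\pi/(2b)$.
\end{lemma}

\begin{proof}
Put $T_0=12/a$ and $\delta=\pi/(2b)$. Fix $\xi\in[a,b]$ and write $Z=e^{i\xi\delta}\hat w(\xi T_0)$. Since $\xi\delta\le\pi/2$, we have $\cos\xi\delta\ge0$ and $\sin\xi\delta\ge\xi/b$. Evaluate the integrand of \eqref{eq:silent} at $t=\delta+T_0u$ and integrate it against $w(u)\,du$ on $[0,1]$. By Lemma~\ref{lem:w}, the result is
\[
\xi\im Z+K\Big(\frac15-\re Z\Big)\le-\frac{\sin\xi\delta}{\xi T_0^2}+\frac K4\le-\frac{a^2}{144b}+\frac K4<0.
\]
Now integrate with respect to $\nu$ and use $w\ge0$.
\end{proof}

The order $a^2/b$ is sharp. To show this, we start from a band-limited decreasing function and delete its low frequencies. The density that we use is the classical self-convolution of a ball in $\R^3$; see, e.g., \cite{gneiting}.

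\begin{lemma}\label{lem:silent}
If $0<a\le b/10$ and $K\ge5a^2/(2b)$, then $(a,b,K)$ is silent.
\end{lemma}

\begin{proof}
We may assume that $b=1$ and $K=5a^2/2\le1/40$. Let $\nu$ have density proportional to
\[
\rho_0(\xi)\coloneqq1-\tfrac32\xi+\tfrac12\xi^3
\]
on $[a,1]$, and note that $0\le\rho_0\le1$ on $[0,1]$. For $t\le\pi$, the integrand in \eqref{eq:silent} is nonnegative. It remains to consider $t\ge\pi$.

Put $u=t/2$ and $B(u)=\sin u-u\cos u$. Direct integration gives
\[
f(t)\coloneqq\frac83\int_0^1\rho_0(\xi)\cos\xi t\,d\xi=\frac{\sin^2u}{u^2}+\frac{B(u)^2}{u^4},\qquad-f'(t)=\frac{2B(u)^2}{u^5}.
\]
Thus $f$ decreases from $f(0)=1$. For $t\ge2\pi$, we have $1-f(t)\ge1-\pi^{-2}>0.89$. For $u\in[\pi/2,\pi]$, the identity $B'=u\sin u$ gives $B(u)\ge1+\frac\pi2\sin(u-\frac\pi2)\ge2u/\pi$, so $-f'(t)\ge8/\pi^5>K$. Hence, for every $t\ge\pi$,
\[
\int_0^1\rho_0\big[\xi\sin\xi t+K(1-\cos\xi t)\big]d\xi=\tfrac38\big[-f'+K(1-f)\big]\ge0.333K.
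\]
The contribution of $[0,a]$ to this integral is at most
\[
\frac{a^2}2+Ka\Big(1-\frac{\sin at}{at}\Big)\le\frac K5+\frac K{10}\Big(1+\frac1\pi\Big)<0.332K.
\]
The contribution of $[a,1]$ is therefore positive.
\end{proof}

\subsection{Solutions with rare resets}

Approximating a silent measure by atoms can delay the first reset. That alone does not bound \eqref{eq:alpha}, because the reset changes the weights $c_i$. We therefore look for frequencies and positive weights such that, for some $m\in(0,1)$,
\begin{equation}\label{eq:periodic}
S>0\text{ on }(0,T),\qquad S(T)=0,\qquad S'(T)<0,\qquad y(T,\xi_i)^2=m\quad\forall i.
\end{equation}
If $T\ge\underline T$, the first three conditions force the first jump to occur exactly at $T$. By the fourth, all weights are then multiplied by the same factor, and the pattern repeats. The maximal solution is unique, and
\begin{equation}\label{eq:selfsim}
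\phi(q(jT))=m^je^{-KjT}\phi(q_0),\qquad j=0,1,2,\dots
\end{equation}
We allow a general $\gamma$ in the next lemma so that it also applies in discrete time.

\begin{lemma}\label{lem:periodic}
Let $(a,b,K_0)$ be silent, and let $I\subset(0,\infty)$ be a bounded open interval containing $[a,b]$. Let $\gamma\in C^\infty(I)$ satisfy $K_1\coloneqq\inf_I\xi\gamma(\xi)>K_0$. For every sufficiently large $T$, there are $O(T)$ frequencies $\xi_i\in I$ and weights $c_i>0$ such that $S=\sum_ic_iH(\cdot,\xi_i)$ satisfies \eqref{eq:periodic} with $m=1/4$.
\end{lemma}

\begin{proof}
All asymptotic notation refers to $T\to\infty$ with the other data fixed.

\emph{Step 1: a smooth density with a positive signal.}
Let $\zeta\ge0$ be a nonzero smooth radial function on $\R^3$, supported in the ball of radius $1/2$. The function $\sigma(\xi)\coloneqq(\zeta*\zeta)(\xi,0,0)$ is smooth, even, nonnegative and supported in $[-1,1]$. Normalize $\zeta$ so that $\int_\R\sigma=1$, and put $\chi(t)=\int_\R\sigma(\xi)\cos\xi t\,d\xi$. The formula for the Fourier transform of a radial function gives $\chi'(t)=-t\,\hat\zeta(t,0,0)^2/(2\pi)$, where $\hat\zeta$ is real. Since $\chi(t)\to0$, it follows that $0\le\chi\le1$ and $-1\le\chi'\le0$ on $[0,\infty)$.

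Let $\nu$ satisfy \eqref{eq:silent} for $(a,b,K_0)$, with cosine transform $r$. For small $\varepsilon\in(0,K_1-K_0)$, the convolution of $\nu$ with $\varepsilon^{-1}\sigma(\cdot/\varepsilon)$ is a smooth probability density with compact support in $I$. Write it as $\rho(\xi)/\xi$. Its cosine transform is $R(t)=r(t)\chi(\varepsilon t)$. For $t\ge0$,
\[
r'(t)\chi(\varepsilon t)\le K_0(1-R(t)),\qquad\varepsilon r(t)\chi'(\varepsilon t)\le\varepsilon(1-R(t)).
\]
For the second inequality, note that the left side is nonpositive if $r\ge0$, while $1-R\ge1$ if $r<0$. Since $R(t)<1$ for $t>0$, we obtain
\[
S_0(t)\coloneqq\int H(t,\xi)\rho(\xi)\,d\xi\ge-R'+K_1(1-R)\ge(K_1-K_0-\varepsilon)(1-R)>0\qquad\forall t>0.
\]
Also $S_0(0)=0$ and $S_0'(0)>0$. By the Riemann--Lebesgue lemma, $S_0(t)\to S_\infty\coloneqq\int\gamma\rho>0$ and $S_0'(t)\to0$ as $|t|\to\infty$.

\emph{Step 2: the phases at time $T$.}
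Fix $\xi\in I$, so that $0<\vartheta<\pi/2$. By \eqref{eq:yH}, $y(t,\xi)^2=Y(e^{i\xi t})$ for the real affine function
\[
Y(z)\coloneqq\frac{1+\re(ze^{-2i\vartheta})}{2\cos^2\vartheta}.
\]
The line $Y=1/4$ meets the unit circle at $e^{i\psi_\pm}$, where
\[
\psi_\pm\coloneqq2\vartheta\pm A,\qquad A\coloneqq\arccos\big(\tfrac12\cos^2\vartheta-1\big)\in(0,\pi).
\]
Since $Y(1)=1$ and $Y(-e^{2i\vartheta})=0$, the point $\frac14-\frac34e^{2i\vartheta}$ lies on this line, strictly inside the circle. It therefore equals $m_+e^{i\psi_+}+m_-e^{i\psi_-}$, where $m_\pm(\xi)>0$ are smooth and sum to one. Multiplying by $e^{i(\xi u-\vartheta)}$ and taking imaginary parts yields
\begin{equation}\label{eq:mix}
\sum_\pm m_\pm\Big[\gamma+\frac{\sin(\xi u+\psi_\pm-\vartheta)}{\cos\vartheta}\Big]=\tfrac14H(u,\xi)+\tfrac34H(-u,\xi)\qquad\forall u\in\R.
\end{equation}
The integral of \eqref{eq:mix} against $\rho$ is $E(u)\coloneqq\frac14S_0(u)+\frac34S_0(-u)$. Because $H(t,\xi)+H(-t,\xi)\ge0$,
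\begin{equation}\label{eq:E}
E(-t)\ge\tfrac12S_0(t)>0\quad\forall t>0,\qquad E(0)=0,\qquad E'(0)=-\tfrac12S_0'(0)<0.
\end{equation}
Moreover, $E(u)\to S_\infty$ and $E'(u)\to0$ as $u\to-\infty$.

\emph{Step 3: sampling the density.}
We work on a compact subinterval of $I$ that contains the support of $\rho$ in its interior, and we assume $T>4\max|\psi_\pm'|$ there. Let $\nu_T^\pm$ place the mass
\[
\frac{2\pi\rho(\xi)m_\pm(\xi)}{T-\psi_\pm'(\xi)}\qquad\text{at each $\xi$ with }\quad T\xi-\psi_\pm(\xi)\in2\pi\mathbb Z,
\]
omitting atoms of zero mass. There are $O(T)$ atoms, and each satisfies $y(T,\xi)^2=1/4$. For smooth $F$, Poisson summation in the variable $T\xi-\psi_\pm(\xi)$ gives
\begin{equation}\label{eq:poisson}
\int F\,d\nu_T^\pm=\sum_{l\in\mathbb Z}\int F\rho\,m_\pm\,e^{-il(T\xi-\psi_\pm)}\,d\xi.
\end{equation}
For fixed $F$, two integrations by parts bound each term with $l\ne0$ by $O((lT)^{-2})$. In particular, $\nu_T^\pm$ have bounded mass.

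Next take $F=e^{i(\xi t-\vartheta)}/\cos\vartheta$ with $t\in[0,T]$. For $l\notin\{0,1\}$, the phase $(t-lT)\xi+l\psi_\pm$ has first derivative at least $|l|T/4$ in modulus, and its second and third derivatives are $O(|l|)$. These terms are again $O((lT)^{-2})$, uniformly in $t$. The same holds after differentiating in $t$, which only multiplies $F$ by $i\xi$. Keeping the terms $l=0,1$, taking imaginary parts, and adding \eqref{eq:poisson} for $F=\gamma$, we find from \eqref{eq:mix} that
\begin{equation}\label{eq:approx}
\int H(t,\xi)\,d(\nu_T^++\nu_T^-)=S_0(t)+E(t-T)-S_\infty+o(1)\qquad\text{in }C^1[0,T].
\end{equation}

\emph{Step 4: an exact zero at $T$.}
On the atoms of $\nu_T^\pm$, we have $H(T,\xi)=h_\pm(\xi)\coloneqq\gamma+\sin(\vartheta\pm A)/\cos\vartheta$. Equation \eqref{eq:mix} at $u=0$ gives $m_+h_++m_-h_-=0$. Since $h_+-h_-=2\sin A>0$, it follows that $h_+>0$. Hence
\[
\int H(T,\xi)\,d\nu_T^+\to\int h_+\rho\,m_+\,d\xi>0,
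\]
whereas \eqref{eq:approx} tends to zero at $t=T$. We can therefore multiply $\nu_T^+$ by a factor $1+o(1)$ so that the resulting signal $S$ vanishes at $T$. This preserves \eqref{eq:approx}.

Thus $S=S_0+o(1)$ in $C^1[0,T/2]$ and $S=E(\cdot-T)+o(1)$ in $C^1[T/2,T]$, with $S(0)=S(T)=0$. Fix $\delta>0$ such that $S_0'>0$ on $[0,\delta]$ and $E'<0$ on $[-\delta,0]$. For large $T$, we get $S'>0$ on $[0,\delta]$ and $S'<0$ on $[T-\delta,T]$. By Step~1 and \eqref{eq:E}, $S_0(t)$ and $E(-t)$ are bounded below by a positive constant for $t\ge\delta$. Hence $S>0$ on $[\delta,T-\delta]$ as well.
\end{proof}

\subsection{The damping threshold}

We can now describe the worst-case rate on both sides of the threshold.

\begin{theorem}\label{thm:ct}
Let $L\ge100\mu$, let \eqref{eq:dwell} hold, and define
\[
K^*\coloneqq\inf\{K\in[0,2\sqrt\mu):\ (a_K,b_K,K)\text{ is silent}\}.
\]
Then $\mu/(20\sqrt L)\le K^*\le5\mu/\sqrt L$, and the following statements hold.
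\begin{enumerate}
\item[(a)] If $K>K^*$, then $\alpha(K)=\alpha_0(K)$. If also $K<2\sqrt\mu$, then for every sufficiently large $T$ there are $\phi\in\mathcal Q_{\mu,L}$ and $q_0\ne0$, in dimension $O(T)$, such that the solution from rest jumps exactly at $T,2T,\dots$ and
\[
\phi(q(jT))=4^{-j}e^{-KjT}\phi(q_0)\qquad\forall j\ge0.
\]
\item[(b)] If $0\le K<K^*$, then $\alpha(K)>\alpha_0(K)$.
\item[(c)] If $0\le K\le\mu/(20\sqrt L)$, then $\sqrt\mu/9\le\alpha(K)\le2\sqrt\mu$. More precisely, for every $\phi\in\mathcal Q_{\mu,L}$, every solution from rest satisfies
\[
|\nabla\phi(q(t))|^2\le2e^{-\sqrt\mu\,t/9}\,|\nabla\phi(q_0)|^2\qquad\forall t\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $K=5\mu/\sqrt L\le\sqrt\mu/2$, we have $a_K/b_K\le\sqrt{\mu/L}\le1/10$ and $5a_K^2/(2b_K)\le K$. Lemma~\ref{lem:silent} gives the upper bound on $K^*$. For $K\le\mu/(20\sqrt L)\le\sqrt\mu/200$, we have $a_K^2\ge3.99\mu$, and so $K<a_K^2/(36b_K)$. Lemma~\ref{lem:force} gives the lower bound.

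(a) By Lemma~\ref{lem:half}, it suffices to show $\alpha\le\alpha_0$. If $K\ge2\sqrt\mu$, take $n=1$ and $\lambda_1=\mu$. By \eqref{eq:over}, a nonzero solution from rest never jumps and has rate $\alpha_0(K)$.

If $K^*<K<2\sqrt\mu$, choose $K'<K$ such that $(a_{K'},b_{K'},K')$ is silent. Since $\mu<L$, there is $\theta$ with $a_K/a_{K'}<\theta<b_K/b_{K'}<1$. The triple $(\theta a_{K'},\theta b_{K'},\theta K')$ is silent, and its interval lies inside $I=(a_K,b_K)$. Apply Lemma~\ref{lem:periodic} with $\gamma=K/\xi$, and set
\[
\lambda_i=(\xi_i^2+K^2)/4,\qquad q_{0,i}=\sqrt{c_i\xi_i}/\lambda_i.
\]
Then \eqref{eq:selfsim} holds with $m=1/4$, so $\alpha(K)\le K+(\ln4)/T$. Let $T\to\infty$.

(b) Let $P_T$ be the set of probability measures on $[a_K,b_K]$ that satisfy the inequality in \eqref{eq:silent} for $0\le t\le T$. These sets are weakly compact and nested, and their intersection is empty. Hence $P_{\overline T}$ is empty for some $\overline T$. By \eqref{eq:signal} and the inequality $s\le0$ in Lemma~\ref{lem:half}, every flow interval that starts with $q\ne0$ is shorter than $\overline T$. Unless the solution has come to rest at the minimizer, it has therefore jumped at least $t/\overline T-1$ times by time $t$, and its current interval began after $t-\overline T$. From \eqref{eq:between} and \eqref{eq:half},
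\begin{equation}\label{eq:uniform}
|g(t)|^2\le2^{1-t/\overline T}e^{-K\max\{t-\overline T,0\}}|g(0)|^2.
\end{equation}
Thus $\alpha(K)\ge K+(\ln2)/\overline T$.

(c) Lemma~\ref{lem:force} allows $\overline T=6.1/\sqrt\mu$ in \eqref{eq:uniform}, and $(\ln2)/6.1>1/9$.

For the upper bound on $\alpha$, we construct a solution of \eqref{eq:periodic} with $n=2$ and $m=1/9$. On $[a_K,b_K]$ we have $0\le\vartheta\le0.003$. The functions $A_\pm\coloneqq\vartheta+\arccos(\pm\frac13\cos\vartheta)$ therefore satisfy $A_+\in[1.23,1.24]$ and $A_-\in[1.91,1.92]$. Put $\xi_1=a_K$ and $T=2A_+(\xi_1)/\xi_1$. By the intermediate value theorem, some $\xi_2\in[1.5\xi_1,1.6\xi_1]$ satisfies $\xi_2T/2=A_-(\xi_2)$. Then $y(T,\xi_1)=1/3=-y(T,\xi_2)$ and $H(T,\xi_1)>0>H(T,\xi_2)$. Choose $c_1,c_2>0$ with $S(T)=0$.

Clearly $S>0$ on $(0,\pi/\xi_2]$. On $[\pi/\xi_2,T]$, both angles $\xi_it-\vartheta(\xi_i)$ lie in $(\pi/2,3\pi/2)$, so $S'<0$. This proves \eqref{eq:periodic}. Since $T\ge1.23/\sqrt\mu>\underline T$, we conclude that $\alpha(K)\le K+(\ln9)/T\le2\sqrt\mu$.
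\end{proof}

\begin{remark}\label{rem:soft}
The examples in (a) work for any fixed $\underline T>0$. They also limit the differential inclusion HiHB($\underline K,\overline K$) of \cite{lt}, whose damping is $\underline K$ when $s<0$ and $\overline K$ when $s>0$. Let $K^*<\underline K<2\sqrt\mu$. The first flow interval of the example for $K=\underline K$ solves this inclusion and ends with $\phi(q(T))=\frac14e^{-\underline KT}\phi(q_0)$. Whatever $\overline K$ is, no estimate $\phi(q(t))\le Ce^{-\alpha t}\phi(q_0)$ with $\alpha>\underline K$ holds uniformly over $\mathcal Q_{\mu,L}$, even from rest.
\end{remark}

\section{Discrete-Time Exponential Rates}

\subsection{Dynamic equations}

The discretization called HHB-Pol in \cite{lt}, started from rest, is
\begin{equation}\label{eq:pol}
d_{k+1}=\beta_kd_k-hg_k,\qquad q_{k+1}=q_k+d_{k+1},\qquad d_0=0,
\end{equation}
where $g_k=\nabla\phi(q_k)$ and $s_k=\langle g_k,d_k\rangle$. Here $\beta_k=\beta$ if $s_k<0$. Otherwise $\beta_k=0$, and we say that a reset occurs at $k$; the iteration then continues as if started from rest at $q_k$. Throughout this section,
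\begin{equation}\label{eq:range}
0<h\le1/(4L),\qquad0.9\le\beta\le1.
\end{equation}
Define $\alpha^{\rm d}(h,\beta)$ as in \eqref{eq:alpha}, with $k$ in place of $t$. For Polyak's method, in which $\beta_k\equiv\beta$, the corresponding rate is $\alpha_0^{\rm d}(h,\beta)=-2\ln z_*$, where $z_*$ is the largest modulus of a root of $z^2-(1+\beta-h\mu)z+\beta$. We have $z_*\ge\sqrt\beta$, with equality when $h\mu\ge(1-\sqrt\beta)^2$.

Write $\eta=1-\beta$ and $x=h\lambda$. For $(1-\sqrt\beta)^2<x\le1/4$, define $\xi\in(0,\pi)$ and $\gamma$ by
\begin{equation}\label{eq:dgamma}
4\sqrt\beta\,\sin^2\frac\xi4=x-(1-\sqrt\beta)^2,\qquad\gamma=\frac{\eta-x}{2\sqrt\beta\sin(\xi/2)}.
\end{equation}
The frequency $\xi=\xi(x)$ increases with $x$, and $\gamma$ is a smooth function of $\xi$. Suppose that all modes lie in this range. Solving the recurrence up to the first reset at a positive index gives
\[
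q_{k,i}=q_{0,i}\,\beta^{k/2}y(k,\xi_i),\qquad d_{k,i}=-q_{0,i}\,x_i\beta^{(k-1)/2}\frac{\sin(k\xi_i/2)}{\sin(\xi_i/2)},
\]
and hence
\begin{equation}\label{eq:dsignal}
s_k=-\beta^k\sum_ic_iH(k,\xi_i),\qquad c_i=\frac{\lambda_ix_iq_{0,i}^2}{2\sqrt\beta\sin(\xi_i/2)}.
\end{equation}
In contrast with continuous time, $\gamma$ is negative when $x>\eta$. High-frequency modes now bias the signal toward a reset.

From \eqref{eq:range} and \eqref{eq:dgamma}, $\sin(\xi/4)\le0.514\sqrt x$ and $\xi\ge2\sqrt{x-(1-\sqrt\beta)^2}$. It follows that
\begin{subequations}\label{eq:est}
\begin{gather}
2\sqrt\beta\sin(\xi/2)\le\xi\le2.1\sqrt x\le1.05,\\
\xi\ge1.9\sqrt x\quad\text{and}\quad2\sqrt\beta\sin(\xi/2)\ge\sqrt x\qquad\text{if }x\ge11(1-\sqrt\beta)^2.
\end{gather}
\end{subequations}

The analogue of Lemma~\ref{lem:half} holds for all of $\mathcal Q_{\mu,L}$.

\begin{lemma}\label{lem:dhalf}
Assume \eqref{eq:range}. If $k$ is the first positive index at which a reset occurs, then $|g_k|^2\le\frac{15}{16}\beta^k|g_0|^2$. Consequently, $\alpha^{\rm d}\ge\alpha_0^{\rm d}$.
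\end{lemma}

\begin{proof}
Set $q_{-1}=q_0$ and
\[
W_j\coloneqq h\langle g_j,g_{j-1}\rangle+\eta s_j+\beta d_j^TQd_j=\sum_i\lambda_i\big[q_{j,i}^2-(1+\beta-x_i)q_{j,i}q_{j-1,i}+\beta q_{j-1,i}^2\big].
\]
The recurrence gives $W_{j+1}=\beta W_j$ for $0\le j<k$, so $W_k=\beta^kh|g_0|^2$. Since $s_{k-1}\le0\le s_k$,
\[
d_k^TQd_k=s_k-\langle g_{k-1},d_k\rangle=s_k-\beta s_{k-1}+h|g_{k-1}|^2\ge h|g_{k-1}|^2.
\]
Also $d_k^TQd_k\ge|Qd_k|^2/L\ge4h|g_k-g_{k-1}|^2$. We may assume $g_k\ne0$ and put $v=\langle g_k,g_{k-1}\rangle/|g_k|^2$. By the Cauchy--Schwarz inequality,
\[
\frac{W_k}{h|g_k|^2}\ge v+0.9\max\{v^2,4(1-v)^2\}\ge\frac{16}{15},
\]
where the minimum is attained at $v=2/3$. This proves the first assertion. A run of $j$ steps without a reset multiplies $|g|$ by at most $C(1+j)z_*^j$, with $C$ independent of $j$. Since $\beta\le z_*^2$, the second assertion follows.
\end{proof}

\subsection{The momentum threshold}

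\begin{theorem}\label{thm:dt}
Assume \eqref{eq:range}, and let
\[
\Delta\coloneqq\max\big\{(h\mu)^{2/3},\ \mu\sqrt{h/L}\big\}.
\]
\begin{enumerate}
\item[(a)] If $1-\beta\ge30\Delta$, then $\alpha^{\rm d}(h,\beta)=\alpha_0^{\rm d}(h,\beta)$. If also $h\mu>(1-\sqrt\beta)^2$, then for every sufficiently large integer $T$ there are $\phi\in\mathcal Q_{\mu,L}$ and a nonempty open set of initial points for which \eqref{eq:pol} resets exactly at the multiples of $T$ and
\[
\phi(q_{jT})=4^{-j}\beta^{jT}\phi(q_0)\qquad\forall j\ge0.
\]
\item[(b)] If $1-\beta\le\Delta/250$, then for every $\phi\in\mathcal Q_{\mu,L}$ and every $q_0$,
\[
|\nabla\phi(q_k)|^2\le2e^{-k\sqrt{h\mu}/125}\,|\nabla\phi(q_0)|^2\qquad\forall k\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $x_0=h\mu$ and $\bar x=\min\{hL,x_0^{2/3}\}$. Then
\[
x_0\le\bar x\le1/4,\qquad\bar x\le\Delta=x_0/\sqrt{\bar x}\le\sqrt{x_0}.
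\]

(a) By Lemma~\ref{lem:dhalf}, only $\alpha^{\rm d}\le\alpha_0^{\rm d}$ needs proof. Suppose first that $x_0\le(1-\sqrt\beta)^2$. Take $n=1$, $\lambda_1=\mu$ and $q_0=1$. The characteristic roots satisfy $0<z_2\le z_1=z_*<1$, and Polyak's method has
\[
d_k=-x_0\sum_{j=0}^{k-1}z_1^jz_2^{k-1-j}<0\qquad\forall k\ge1.
\]
Thus $q_k$ decreases to zero, no reset occurs at a positive index, and $q_k\ge|d_{k+1}|\ge x_0z_*^k$.

Now suppose that $x_0>(1-\sqrt\beta)^2$. Then $30\Delta\le\eta<2\sqrt{x_0}$, so $\bar x>225x_0$. Set
\[
a=2.2\sqrt{x_0},\qquad b=1.8\sqrt{\bar x},\qquad I=(\xi(x_0),\xi(\bar x)).
\]
We have $a\le b/10$ and $5a^2/(2b)\le7\Delta$, so $(a,b,7\Delta)$ is silent by Lemma~\ref{lem:silent}. By \eqref{eq:est}, $[a,b]\subset I$ and $\xi\gamma\ge\eta-\bar x\ge29\Delta$ on $I$. Apply Lemma~\ref{lem:periodic} with $T$ an integer. The resulting frequencies correspond to eigenvalues in $[\mu,L]$.

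Each $H(T,\xi_i)$ is nonzero because $y(T,\xi_i)^2\notin\{0,1\}$. As $S(T)=0$, one of them is negative. Increasing its weight slightly gives $S(k)>0$ for $1\le k<T$ and $S(T)<0$. Through \eqref{eq:dsignal}, these finitely many strict inequalities hold for a nonempty open set of $q_0$. For each such point, the first positive reset index is $T$, and $q_{T,i}^2=\frac14\beta^Tq_{0,i}^2$ for all $i$. The pattern therefore repeats. Hence $\alpha^{\rm d}\le-\ln\beta+(\ln4)/T$, and we let $T\to\infty$.

(b) Here $1-\sqrt\beta\le\eta\le\sqrt{x_0}/250$. Thus all of \eqref{eq:est} holds for $x\in[x_0,hL]$, and $|\gamma|\le1/2$. Put
\[
N=\lceil7/\sqrt{x_0}\rceil,\qquad D=\lfloor1/(2\sqrt{\bar x})\rfloor.
\]
Then $14\le N\le7.5/\sqrt{x_0}$, $N\xi\ge13.3$, $D\ge\max\{1,1/(4\sqrt{\bar x})\}$ and $N+D\le8/\sqrt{x_0}$.

The extension of $w$ by zero is continuous and $\hat w(z)=O(z^{-2})$, so Poisson summation gives
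\[
V(\xi)\coloneqq\frac1N\sum_{j=0}^Nw(j/N)e^{ij\xi}=\sum_{l\in\mathbb Z}\hat w\big(N(\xi+2\pi l)\big).
\]
For $l\ne0$ and $0\le\xi\le1.05$, we have $|\xi+2\pi l|\ge5|l|$. Lemma~\ref{lem:w} and $\hat w(-z)=\overline{\hat w(z)}$ then imply, at the frequency of every mode,
\[
\re V(\xi)\le-\frac1{(N\xi)^2},\qquad\im V(\xi)\le\frac1{N^3},\qquad|V(\xi)|\le\frac5{(N\xi)^2},\qquad\Big|V(0)-\frac15\Big|\le\frac{0.6}{N^2}.
\]
In particular, $M\coloneqq V(0)-\re(e^{iD\xi}V(\xi))\in[1/6,1/4]$. We claim that, for every $x\in[x_0,hL]$,
\begin{equation}\label{eq:claim}
\frac1N\sum_{j=0}^Nw(j/N)H(D+j,\xi)=\im\big(e^{iD\xi}V(\xi)\big)+\gamma M<0.
\end{equation}

If $x\le\bar x$, then $D\xi\le1.05<\pi/2$, and
\[
\im\big(e^{iD\xi}V(\xi)\big)\le\frac1{N^3}-\frac{2D}{\pi N^2\xi}\le-\frac{0.56D}{N^2\xi}\le-\frac1{15N^2\sqrt{\bar xx}}\le-\frac\Delta{850\sqrt x}.
\]
On the other hand, $\gamma M\le\eta/(4\sqrt x)\le\Delta/(1000\sqrt x)$. This gives \eqref{eq:claim}.

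If $x>\bar x$, then necessarily $\bar x=x_0^{2/3}=\Delta$. Hence $\eta\le x/250$ and $x_0<x^{3/2}$. Therefore
\[
\gamma M\le-\frac{0.996\sqrt x}{2.1\cdot6}\le-\frac{\sqrt x}{13},\qquad|V(\xi)|\le\frac{5x_0}{13.3^2\,x}\le\frac{\sqrt x}{35},
\]
which again gives \eqref{eq:claim}.

Multiply \eqref{eq:claim} by $c_i$ and sum over the modes. By \eqref{eq:dsignal}, a run that starts from rest at $q\ne0$ must reset within $N+D\le8/\sqrt{x_0}$ steps. Within a run, $|g|^2$ is at most $5/4$ times its starting value, because $y^2\le1+\gamma^2\le5/4$. Lemma~\ref{lem:dhalf} now yields
\[
|g_k|^2\le\tfrac54\big(\tfrac{15}{16}\big)^{k\sqrt{x_0}/8-1}|g_0|^2,
\]
and $\frac18\ln\frac{16}{15}>\frac1{125}$.
\end{proof}

Under the scaling $\beta=1-\sqrt hK$ of \cite{lt}, the transition occurs at $K\asymp\max\{h^{1/6}\mu^{2/3},\mu/\sqrt L\}$. This has the order given by Theorem~\ref{thm:ct} only when $h=O(\mu^2/L^3)$.

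\section{Consequences for Tuning}

\subsection{LMI certificates}

For $K>K^*$, Theorem~\ref{thm:ct} shows that no certificate valid on all of $\mathcal Q_{\mu,L}$ can give HHB($K$) a better rate than HB($K$). This remains true if the certificate is restricted to solutions from rest and its prefactor may depend on the instance. Lemma~\ref{lem:half} supplies the matching guarantee.

Le and Teel report difficulty in solving their continuous-time LMI. As printed in \cite[Sec.~III]{lt}, its jump condition $M_{\mathcal J}-\sigma_2M_0\le0$ cannot hold with $\sigma_2>0$: the last diagonal block of this matrix is zero, and the adjacent block is $\sigma_2I_n/2$. Our proofs do not use that condition.

\subsection{Example: underestimated damping}

The quadratic experiment in \cite[Sec.~V-B]{lt} has $\mu=1$ and $L=10^3$. For the continuous-time system on this class, $K^*<0.16$. Thus $\alpha(K)=K$ for $0.16\le K\le2$, and a gain from resets in this range depends on the instance.

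For $\mu=1$ and $L=10^6$, Theorem~\ref{thm:ct} gives
\[
\alpha(0)\ge1/9,\qquad\alpha(0.006)=0.006,\qquad\alpha(2)=2.
\]
More generally, fix any $K>0$. Taking $\mu$ large and then $L>\max\{100\mu,25\mu^2/K^2\}$ makes $\alpha(K)/\sqrt\mu$ arbitrarily small. Hence $K=0$ is the only constant damping whose rate has order $\sqrt\mu$ uniformly over $\mu>0$ and $L\ge100\mu$.

\subsection{Example: unit momentum}

Let $h=1/(4L)$ and $\kappa=L/\mu\ge2$, so that $\Delta=(4\kappa)^{-2/3}$. With $\beta=1$, Theorem~\ref{thm:dt} shows that $250\sqrt\kappa\ln(2/\varepsilon)$ iterations, rounded up, reduce $|\nabla\phi|^2$ by a factor $\varepsilon$ on every $\phi\in\mathcal Q_{\mu,L}$. The method does not use $\mu$, and its exponential rate has the optimal order for first-order methods in unrestricted dimension \cite[Ch.~2]{nesterov}. With $\beta=1-30\Delta$ and $\kappa$ large, the worst-case rate is exactly $-\ln\beta\asymp\kappa^{-2/3}$.

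The constants above have not been optimized. We have not determined the order of $\alpha(K)$ for $\mu/(20\sqrt L)<K\le K^*$, nor the discrete rate for $\Delta/250<1-\beta<30\Delta$. The examples with rare resets use growing dimension, and the guarantees do not cover nonquadratic objectives or the Nesterov discretization of \cite{lt}.

\end{document}
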